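\documentclass[12pt]{amsart}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{lemma}{Lemma}[subsection]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[subsection]
\newcommand{\uX}{\underline{X}}
\newcommand{\uZ}{\underline{Z}}
\newcommand{\uW}{\underline{W}}
\newcommand{\uth}{\underline{\theta}}

\title[Isotonic Regression Under Arbitrary Symmetric Errors]{Isotonic Regression Improves Every Component of Order Restricted Location Parameters Under Arbitrary Symmetric Errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section*{\textbf{Abstract}}

Lee (1981) proved that isotonic regression of $k$ ordered normal means reduces the mean squared error of each component. We show that, for identically distributed errors, symmetry alone is enough. If the errors are independent with any common symmetric law, or more generally are exchangeable and invariant under sign changes, then the squared error of each component of the isotonic regression is smaller than that of the unrestricted estimator in the increasing convex order. This holds for all $k$ and all ordered parameter values, and needs no density, unimodality or log-concavity. For independent errors with an arbitrary common centred law, the worst ratio of mean squared errors at the $i$th component is exactly $\sum_{n\le\max(i,k+1-i)}n^{-2}$, and no estimator of the smallest or largest parameter improves on the unrestricted one for all such laws. Exact calculations show that the dominance theorem fails for unequal sample sizes, for merely centrally symmetric errors, and for the loss $|a-\theta_i|^p$ with $p<1.7286\ldots$. Consequences for scale parameters are also given.
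\\~\\ \textbf{Keywords:} BLEE; Component-wise dominance; Concave majorant; Increasing convex order; Isotonic regression; Location/Scale model; Symmetric errors.

\section{\textbf{Introduction}}

Let $k\ge 2$ and let $\uX=(X_1,\dots,X_k)$ follow the location model
\begin{equation}\label{model}
X_j=\theta_j+Z_j,\qquad j=1,\dots,k,
\end{equation}
where the law of the error vector $\uZ=(Z_1,\dots,Z_k)$ does not depend on $\uth=(\theta_1,\dots,\theta_k)$. This law may be unknown and need not have a density. A single component $\theta_i$ is to be estimated under the loss
\begin{equation}\label{loss}
L_i(\uth,a)=\varphi\big((a-\theta_i)^2\big),
\end{equation}
where $\varphi$ is increasing and convex on $[0,\infty)$ and $\varphi(0)=0$. This covers the squared error loss (SEL) and all the losses $|a-\theta_i|^p$ with $p\ge2$. If $Z_i$ is symmetric about zero, the best location equivariant estimator (BLEE) of $\theta_i$ is $X_i$.

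Suppose now that $\uth$ lies in $\Theta_0=\{\uth\in\Re^k:\theta_1\le\dots\le\theta_k\}$. The standard way to use this information is to project $\uX$ on $\Theta_0$. The projection is the isotonic regression of $\uX$, and its components are
\begin{equation}\label{iso}
\delta_i^*(\uX)=\max_{s\le i}\,\min_{t\ge i}\,\frac{X_s+\dots+X_t}{t-s+1},\qquad i=1,\dots,k
\end{equation}
(see Barlow et al.\ (1972) and Robertson et al.\ (1988)). Whatever the errors are, projection does not increase the sum of the $k$ squared errors. It can, however, move error from one component to another. We ask for which error laws
\begin{equation}\label{question}
E\,L_i(\uth,\delta_i^*(\uX))\le E\,L_i(\uth,X_i)\quad\text{for every $i$ and every }\uth\in\Theta_0 .
\end{equation}

Lee (1981) proved \eqref{question} under the SEL for independent normal errors. He allowed unequal known variances, with the corresponding weights in \eqref{iso}. Kelly (1989) strengthened the conclusion to a stochastic ordering of the absolute errors, and Hwang and Peddada (1994) extended it to elliptically symmetric models with a diagonal scale matrix. This line of work is surveyed in van Eeden (2006). Outside the elliptical family, the general results concern two parameters. Garg and Misra (2022) studied isotonic regression estimators in general bivariate models. Their Examples 3.1.1 and 3.2.1 give \eqref{question} under the SEL for exchangeable, centrally symmetric, log-concave densities, and their simulations show that isotonizing the BLEEs can be harmful in skewed models. Garg and Misra (2023) removed log-concavity in the symmetric bivariate case and allowed even convex losses, so the case $k=2$ of our dominance result is essentially theirs. Hamura and Kubokawa (2023) studied a truncated estimator of the smaller of two means for log-concave or log-convex densities. For general $k$ and general errors, Zhang (2002) bounded the risk by means of \eqref{iso} and maximal inequalities, and Soloff et al.\ (2019) found the law of each component when $\uth$ is constant and the errors are exchangeable. These results do not give \eqref{question}. For $k\ge3$ we know of no published proof of \eqref{question} outside the elliptical family.

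Our main result, Theorem \ref{main}, is that \emph{\eqref{question} holds for every $k$, every loss \eqref{loss}, and independent errors with any common symmetric law}. Independence can be weakened to invariance under permutations and sign changes. Two features of the normal case are lost in this generality: Kelly's stochastic ordering is false, and adding a population can increase the risk (Example \ref{exloss}). We therefore do not use induction on $k$. We show instead that the gain from the nearest neighbour on one side of $\theta_i$ pays for the harm done by all the populations on that side.

Section 2 collects notation and two preliminary results. Section 3.1 proves the main theorem. Section 3.2 finds the exact cost of dropping symmetry and shows that no other estimator avoids the difficulty. Section 3.3 tests the remaining assumptions by exact risk calculations, and Section 4 treats scale parameters.

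\section{\textbf{Notations, Definitions and Preliminary Results}}

We write ``increasing'' for non-decreasing, and ``i.i.d.'' for independent and identically distributed. In addition:
\begin{itemize}
\item[$\ast$] $\Re$ is the real line and $x_+=\max\{x,0\}$;
\item[$\ast$] $\bar x_{s:t}=(x_s+\dots+x_t)/(t-s+1)$ and $\bar x_n=\bar x_{1:n}$;
\item[$\ast$] $\mathcal C$ is the class of increasing convex functions $\varphi:[0,\infty)\to[0,\infty)$ with $\varphi(0)=0$;
\item[$\ast$] $\mathcal L$ is the class of one-sided losses $\ell(x)=\varphi\big((x_+)^2\big)$, $x\in\Re$, with $\varphi\in\mathcal C$.
\end{itemize}

\begin{definition}
The vector $\uZ$ is \emph{sign-exchangeable} if $(\epsilon_1Z_{\pi(1)},\dots,\epsilon_kZ_{\pi(k)})$ has the law of $\uZ$ for every permutation $\pi$ and all $\epsilon_1,\dots,\epsilon_k\in\{-1,1\}$.
\end{definition}

This is exchangeability combined with the orthant symmetry of Efron (1969). It holds whenever the $Z_j$ are i.i.d.\ and symmetric about zero.

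\begin{definition}
For non-negative random variables $U$ and $V$, we write $U\le_{\rm icx}V$ (increasing convex order; see Shaked and Shanthikumar (2007)) if $E\varphi(U)\le E\varphi(V)$ for all $\varphi\in\mathcal C$.
\end{definition}

Let $\ell\in\mathcal L$ correspond to $\varphi\in\mathcal C$. We need four elementary properties.

\medskip\noindent\textbf{P1.} The function $\ell$ is continuous, increasing and convex, and vanishes on $(-\infty,0]$. Also $\varphi(x^2)=\ell(x)+\ell(-x)$, and $\ell(tx)\le t^2\ell(x)$ for $0\le t\le1$.

\medskip\noindent\textbf{P2.} If $c>0$ and $b\ge0$, then $x\mapsto\ell(cx-b)$ belongs to $\mathcal L$. Indeed, $u\mapsto(c\sqrt u-b)_+^2$ has the increasing derivative $c(c-b/\sqrt u)_+$.

\medskip\noindent\textbf{P3.} If $0\le v\le x$, then superadditivity and convexity of $\varphi$ give
\[
2\ell\Big(\frac{x+v}2\Big)+2\ell\Big(\frac{x-v}2\Big)\le2\varphi\Big(\frac{x^2+v^2}2\Big)\le\ell(x)+\ell(v).
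\]

\noindent\textbf{P4.} By \eqref{iso}, $\delta_i^*$ commutes with a common shift of all coordinates, and
\[
\min_{t\ge i}\bar x_{i:t}\le\delta_i^*(\underline x)\le\max_{s\le i}\bar x_{s:j}\qquad\text{for each }j\ge i .
\]
Moreover $\delta_i^*(x_1,\dots,x_k)=-\delta_{k+1-i}^*(-x_k,\dots,-x_1)$, because this reflection is an isometry that preserves $\Theta_0$.

\medskip
Given $\underline w\in\Re^m$, consider the least concave majorant of the walk $(N,w_1+\dots+w_N)$, $0\le N\le m$. Its maximal linear pieces are called \emph{faces}, and their endpoints \emph{vertices}. We denote the lengths and slopes of the faces, from left to right, by $(n_1,\mu_1),(n_2,\mu_2),\dots$. Call $\underline w$ \emph{generic} if distinct non-empty sets of its coordinates have distinct means. The next result goes back to Sparre Andersen (1954) and Spitzer (1956); see also Theorem 1 of Abramson and Pitman (2011). We include the short proof.

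\begin{proposition}\label{faces}
Let $\uW$ be a uniformly random permutation of a generic vector in $\Re^m$. Then, for every non-negative function $g$,
\[
E\sum_j g(n_j,\mu_j)=\sum_{n=1}^m\frac1n\,E\,g(n,\bar W_n).
\]
\end{proposition}

\begin{proof}
The faces give the unique splitting of the sequence into consecutive blocks such that the block means strictly decrease and the walk within each block stays below its chord. Fix a set $J$ of $n$ coordinates. Among the $n$ cyclic shifts of an ordering of $J$, exactly one stays below its chord, namely the one that starts just after the unique maximum of the centred partial sums. So $(n-1)!$ orderings of $J$ have this property.

Such a block can be inserted as a face into any ordering of the other $m-n$ coordinates in exactly one way, at the vertex that keeps the slopes decreasing. Deleting the face reverses the insertion. Hence $J$ forms a face with probability $(n-1)!(m-n)!/m!=n^{-1}\binom mn^{-1}$. Summing over $J$ gives the result.
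\end{proof}

Generic vectors are dense, which gives the following \emph{extension principle}. Suppose that $f$ and $g$ are continuous and non-negative, and that $Ef(\uW)\le Eg(\uW)$ for all $\uW$ as in Proposition \ref{faces}. Then the permutation average of $f$ is at most that of $g$ at every point of $\Re^m$. Therefore $Ef(\uW)\le Eg(\uW)$ for every exchangeable $\uW$.

\begin{proposition}\label{average}
If $\uZ$ is sign-exchangeable, $\ell\in\mathcal L$, $b\ge0$ and $1\le n\le k$, then
\[
E\,\ell(\bar Z_n-b)\le\frac1n\,E\,\ell(Z_1-b).
\]
\end{proposition}

\begin{proof}
By P2 we may take $b=0$. Let $Q=n^{-1}\sum_{j\le n}Z_j^2$. Since $\bar Z_n^2\le Q$, convexity gives $\varphi(\bar Z_n^2)\le\bar Z_n^2\,\varphi(Q)/Q$, with $0/0=0$. The average of $\bar Z_n^2$ over all sign changes is $Q/n$. Thus $E\varphi(\bar Z_n^2)\le E\varphi(Q)/n\le E\varphi(Z_1^2)/n$, the last step by Jensen's inequality. By symmetry, the two ends of this chain are $2E\ell(\bar Z_n)$ and $2E\ell(Z_1)/n$.
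\end{proof}

\section{\textbf{Component-wise Risk of Isotonic Regression Estimators of $k$ Ordered Location Parameters}}

Throughout this section the model is \eqref{model} with $\uth\in\Theta_0$, and $R_i(\uth,\delta)=E\,L_i(\uth,\delta(\uX))$. We put $\lambda_j=\theta_{j+1}-\theta_j$ for $1\le j<k$, and $\lambda_0=\lambda_k=\infty$.

\subsection{\textbf{Dominance Under Symmetric Errors}}

Let $\uZ$ be sign-exchangeable, let $\varphi\in\mathcal C$ satisfy $E\varphi(Z_1^2)<\infty$, and let $\ell\in\mathcal L$ correspond to $\varphi$. For $0\le b<\infty$ define
\[
M_b=\max_{2\le t\le k}\frac{Z_1+\dots+Z_t+b}{t},
\]
\[
G(b)=E\big(\ell(Z_1)-\ell(M_b)\big)_+,\qquad H(b)=E\big(\ell(M_b-b)-\ell(Z_1)\big)_+ .
\]
Both are finite, since $M_b-b\le\max_jZ_j$. Set $G(\infty)=H(\infty)=0$ and $\ell(-\infty)=0$. For a side of $\theta_i$ on which the nearest parameter is at distance $b$, the quantity $G(b)$ bounds the gain from below and $H(b)$ bounds the harm from above. The first lemma makes this precise.

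\begin{lemma}\label{reduce}
For every $i$ and every $\uth\in\Theta_0$,
\[
R_i(\uth,X_i)-R_i(\uth,\delta_i^*)\ge\{G(\lambda_{i-1})-H(\lambda_{i-1})\}+\{G(\lambda_i)-H(\lambda_i)\}.
\]
\end{lemma}

\begin{proof}
By P4 we may assume $\theta_i=0$. Write $a=\lambda_{i-1}$ and $b=\lambda_i$, and first let $1<i<k$. Put $A=\max_{s\le i}\bar X_{s:i}$ and $B=\max_{s\le i}\bar X_{s:i+1}$. Then $\delta_i^*\le\min\{A,B\}$ and $A\ge Z_i$, so
\begin{equation}\label{split}
\ell(\delta_i^*)\le\ell(A)-\big(\ell(Z_i)-\ell(B)\big)_+ .
\end{equation}
For $j<i$ we have $X_j\le Z_j-a\le Z_j$. Hence, for $s\le i$,
\[
\bar X_{s:i}\le\frac{Z_s+\dots+Z_i+a}{i-s+1}-a,\qquad
\bar X_{s:i+1}\le\frac{Z_s+\dots+Z_{i+1}+b}{i-s+2}.
\]
Use exchangeability to relabel $(Z_i,Z_{i-1},\dots)$ as $(Z_1,Z_2,\dots)$ in the first bound, and $(Z_i,Z_{i+1},Z_{i-1},\dots)$ as $(Z_1,Z_2,Z_3,\dots)$ in the second. This yields
\[
E\ell(A)\le E\ell(\max\{Z_1,M_a-a\})=E\ell(Z_1)+H(a),\qquad E\big(\ell(Z_i)-\ell(B)\big)_+\ge G(b).
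\]
Therefore $E\ell(\delta_i^*)\le E\ell(Z_1)+H(a)-G(b)$. This also holds for $i=1$, where $A=Z_1$, and for $i=k$, where we omit the last term of \eqref{split}. The reflection in P4 preserves the law of $\uZ$ and interchanges $a$ and $b$, so $E\ell(-\delta_i^*)\le E\ell(Z_1)+H(b)-G(a)$. Add the two bounds and use P1.
\end{proof}

It remains to prove $G\ge H$. The next lemma handles the nearest neighbour.

\begin{lemma}\label{two}
For real $x$ and $v$, let
\[
h(x,v)=\Big(\ell(x)-\ell\Big(\frac{x+v}2\Big)\Big)_+-\Big(\ell\Big(\frac{x+v}2\Big)-\ell(v)\Big)_+ .
\]
Then $h(x,v)+h(x,-v)\ge\ell(x)$.
\end{lemma}

\begin{proof}
If $v\ge x$, then $h(x,v)=0$. If $v<x$, then $h(x,v)=\ell(x)+\ell(v)-2\ell((x+v)/2)\ge0$. So we may assume $x>0$ and $v\ge0$. For $v\ge x$ we have $h(x,-v)=\ell(x)$. For $v<x$, P3 gives
\[
h(x,v)+h(x,-v)=2\ell(x)+\ell(v)-2\ell\Big(\frac{x+v}2\Big)-2\ell\Big(\frac{x-v}2\Big)\ge\ell(x).\qedhere
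\]
\end{proof}

The other populations are controlled by a maximal inequality, which we prove one face at a time. Put
\begin{equation}\label{cn}
c_1=\frac13,\qquad c_n=\frac2{n+4}\quad(n\ge2),
\end{equation}
and, for real $y$ and $\mu$,
\[
D_n(y,\mu)=\sup_{N\ge n}\frac1N\Big(\ell\Big(\frac{2y+N\mu}{N+2}\Big)-\ell(y)\Big)_+ ,
\]
where $N$ runs over the integers.

\begin{lemma}\label{oneface}
For $n\ge1$, $y\ge0$ and $\mu\in\Re$, we have $D_n(y,\mu)+D_n(-y,\mu)\le c_n\,\ell(\mu)$.
\end{lemma}

\begin{proof}
We shall use the bound
\begin{equation}\label{elem}
\frac N{(N+2)^2}\le\min\Big\{\frac18,\frac1{N+4}\Big\}.
\end{equation}
If $\mu\le y$, then $D_n(y,\mu)=0$, while P1 and \eqref{elem} give $D_n(-y,\mu)\le\ell(\mu)/(n+4)\le c_n\ell(\mu)$. If $\mu>y$, we rescale by P2 so that $\mu=1$ and $0\le y<1$. We must then show that, for all $N,N'\ge n$,
\begin{equation}\label{target}
\frac{\ell(x_1)-\ell(y)}N+\frac{\ell(x_2)}{N'}\le c_n\ell(1),\qquad
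x_1=\frac{N+2y}{N+2},\quad x_2=\frac{N'-2y}{N'+2}.
\end{equation}
Here $y\le x_1\le1$ and $x_2\le1$. Replace $\varphi$ on $[0,1]$ by its piecewise linear interpolant at $0$, $y^2$ and $1$. This leaves $\ell(y)$ and $\ell(1)$ unchanged and does not decrease $\ell(x_1)$ or $\ell(x_2)$. The interpolant is a non-negative combination of $t\mapsto t$ and $t\mapsto(t-y^2)_+$. Since \eqref{target} is linear in $\varphi$, only these two functions need to be checked.

\smallskip\noindent\textbf{Case I:} $\varphi(t)=t$. By the Cauchy--Schwarz inequality,
\[
(N+2y)^2\le\{N(N+4)+4\}\Big\{\frac N{N+4}+y^2\Big\},
\]
that is, $(x_1^2-y^2)/N\le1/(N+4)$. Also $\ell(x_2)/N'\le N'/(N'+2)^2$. By \eqref{elem}, the left side of \eqref{target} is at most $2/(n+4)$, and also at most $\frac15+\frac18<\frac13$.

\smallskip\noindent\textbf{Case II:} $\varphi(t)=(t-y^2)_+$. Now $\ell(y)=0$ and $\ell(1)=1-y^2$. With $u=1/(N+2)$ and $v=1/(N'+2)$,
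\[
\frac{x_1^2-y^2}N=(1-y^2)u-2(1-y)^2u^2,\qquad
\frac{x_2^2-y^2}{N'}=(1-y^2)v-2(1+y)^2v^2 .
\]
If $x_2\le y$, the left side of \eqref{target} is at most $(1-y^2)/(n+2)\le c_n(1-y^2)$. If $x_2>y$, it is the sum of the two displayed expressions. By the arithmetic--geometric mean inequality, that sum is at most $(1-y^2)(u+v-4uv)$. The last factor is affine in each variable, so its maximum over $[0,1/(n+2)]^2$ is attained at a corner. This maximum is
\[
\max\Big\{\frac1{n+2},\frac{2n}{(n+2)^2}\Big\}\le c_n.\qedhere
\]
\end{proof}

For a vector $\uW=(W_1,\dots,W_m)$, $m\ge0$, and real $y$, define
\begin{equation}\label{TF}
T(y)=\max_{0\le N\le m}\frac{2y+W_1+\dots+W_N}{N+2},\qquad F(y)=\ell(T(y))-\ell(y)\ge0 .
\end{equation}

\begin{lemma}\label{maximal}
If $\uW$ is exchangeable and $y\ge0$, then
\[
E\{F(y)+F(-y)\}\le\sum_{n=1}^mc_n\,E\,\ell(\bar W_n).
\]
\end{lemma}

\begin{proof}
The case $m=0$ is trivial. By the extension principle, we may take $\uW$ as in Proposition \ref{faces}. Let $C$ be the concave majorant of its walk and let $z\in\{y,-y\}$. The function $t\mapsto(2z+C(t))/(t+2)$ is monotone on each face, and $C$ agrees with the walk at the vertices. So the maximum defining $T(z)$ is attained at a vertex $N=n_1+\dots+n_q$. If $N=0$, then $F(z)=0$. Otherwise
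\[
T(z)=\sum_{j\le q}\frac{n_j}N\cdot\frac{2z+N\mu_j}{N+2}.
\]
Since $\ell$ is convex and $N\ge n_j$ for $j\le q$, in both cases $F(z)\le\sum_jn_jD_{n_j}(z,\mu_j)$, where the sum is over all faces. Lemma \ref{oneface} now gives $F(y)+F(-y)\le\sum_jn_jc_{n_j}\ell(\mu_j)$. Take expectations and apply Proposition \ref{faces}.
\end{proof}

\begin{lemma}\label{key}
For every $b\ge0$,
\begin{equation}\label{GH}
G(b)-H(b)\ge\frac1{80}\,E\,\ell(Z_1-b).
\end{equation}
If $\varphi>0$ on $(0,\infty)$ and $P(Z_1-Z_2>b)>0$, then $G(b)>H(b)$.
\end{lemma}

\begin{proof}
In \eqref{TF} take $m=k-2$ and $W_j=Z_{j+2}-b$, and let $Y=(Z_1+Z_2-b)/2$. Then $M_b-b=T(Y)$. Convexity of $\ell$ gives
\[
\big(\ell(Z_1)-\ell(M_b)\big)_+\ge\big(\ell(Z_1-b)-\ell(T(Y))\big)_+ .
\]
Consider the random function $g(u)=(\ell(Z_1-b)-u)_+-(u-\ell(Z_1))_+$. Because $\ell(Z_1-b)\le\ell(Z_1)$, its slopes lie in $\{-1,0\}$. Hence
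\begin{equation}\label{three}
G(b)-H(b)\ge E\,g(\ell(T(Y)))\ge E\,g(\ell(Y))-E\,F(Y).
\end{equation}

Interchanging $Z_1$ and $Z_2$ leaves $Y$ fixed. Doing so in the second term of $g$ shows that $Eg(\ell(Y))=Eh(Z_1-b,Z_2)$. Averaging over the sign of $Z_2$ and using Lemma \ref{two}, we get
\begin{equation}\label{near}
E\,g(\ell(Y))\ge\tfrac12\,E\,\ell(Z_1-b).
\end{equation}

Next let $S=|Z_1+Z_2|/2$ and $Y_0=(S-b/2)_+$. Changing the signs of both $Z_1$ and $Z_2$ preserves the law of $\uZ$ and leaves $\uW$ fixed. On $(-\infty,0]$ the function $F=\ell\circ T$ is increasing. Therefore
\[
E\,F(Y)=\tfrac12E\{F(S-b/2)+F(-S-b/2)\}\le\tfrac12E\{F(Y_0)+F(-Y_0)\}.
\]
Given $(Z_1,Z_2)$, the vector $\uW$ is exchangeable. We apply Lemma \ref{maximal} conditionally, take expectations, and use Proposition \ref{average}. This gives
\begin{equation}\label{far}
E\,F(Y)\le\frac12\sum_{n=1}^{k-2}c_n\,E\,\ell(\bar Z_n-b)\le\Big(\frac12\sum_{n=1}^\infty\frac{c_n}n\Big)E\,\ell(Z_1-b).
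\end{equation}
By \eqref{cn}, the constant equals
\[
\frac16+\sum_{n\ge2}\frac1{n(n+4)}=\frac16+\frac14\Big(\frac12+\frac13+\frac14+\frac15\Big)=\frac{39}{80}.
\]
Substituting \eqref{near} and \eqref{far} in \eqref{three} proves \eqref{GH}.

The last assertion follows from \eqref{GH} if $P(Z_1>b)>0$. Otherwise all $Z_j\le b$ almost surely, so $M_b-b\le(Z_1)_+$ and $H(b)=0$. Since $P(|Z_1|+|Z_2|>b)>0$, sign-exchangeability gives positive probability to the event
\[
\{Z_1>0,\ Z_2\le0,\ \dots,\ Z_k\le0,\ Z_1-Z_2>b\}.
\]
On it $Z_1+\dots+Z_t+b<2Z_1\le tZ_1$ for all $t\ge2$, so $M_b<Z_1$. As $\ell$ is strictly increasing on $[0,\infty)$, it follows that $G(b)>0$.
\end{proof}

The main theorem follows by combining these lemmas.

\begin{theorem}\label{main}
Let $\uZ$ be sign-exchangeable; in particular, $Z_1,\dots,Z_k$ may be i.i.d.\ with any law symmetric about zero. Then, for every $\uth\in\Theta_0$ and every $i\in\{1,\dots,k\}$,
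\begin{equation}\label{icx}
(\delta_i^*(\uX)-\theta_i)^2\le_{\rm icx}(X_i-\theta_i)^2 .
\end{equation}
More precisely, under any loss \eqref{loss} with $E\varphi(Z_1^2)<\infty$,
\begin{equation}\label{quant}
R_i(\uth,\delta_i^*)\le R_i(\uth,X_i)-\frac1{80}\,E\{\ell(Z_1-\lambda_{i-1})+\ell(Z_1-\lambda_i)\}.
\end{equation}
If also $\varphi>0$ on $(0,\infty)$, as for the SEL, then $R_i(\uth,\delta_i^*)<R_i(\uth,X_i)$ unless $\delta_i^*(\uX)=X_i$ almost surely under $\uth$.
\end{theorem}

\begin{proof}
Lemmas \ref{reduce} and \ref{key} give \eqref{quant}. This implies \eqref{icx}, since there is nothing to prove when $E\varphi(Z_1^2)=\infty$.

If $\delta_i^*>X_i$, then by P4 some $j<i$ has $X_j>X_i$, and so $Z_j-Z_i>\lambda_{i-1}$. Likewise, $\delta_i^*<X_i$ forces $Z_i-Z_j>\lambda_i$ for some $j>i$. Thus $P(\delta_i^*\ne X_i)>0$ implies that $P(Z_1-Z_2>b)>0$ for $b=\lambda_{i-1}$ or for $b=\lambda_i$. Strictness now follows from Lemma \ref{reduce} and the last assertion of Lemma \ref{key}.
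\end{proof}

Two examples indicate the scope of the theorem.

\begin{example}\label{balanced}
Take $k$ independent samples of the same size $n$, with observations $\theta_j+e_{jr}$, where the $e_{jr}$ are i.i.d.\ and symmetric about zero. Reduce each sample to $X_j$ by the same odd, location equivariant statistic, such as the mean, the median, a trimmed mean or the Hodges--Lehmann estimator. The $Z_j$ are then i.i.d.\ and symmetric, so isotonizing increases the mean squared error of no component. The error law may be Student's $t$, a contaminated normal, multimodal or discrete, and it need not be known. The symmetry is automatic when each error is the difference of two i.i.d.\ variables, as in paired comparisons.
\end{example}

\begin{example}
Every spherically symmetric law is sign-exchangeable, whether or not it is unimodal. So is every law with a density of the form $f(\sum_j|z_j|^q)$. A further case arises when $k$ experimental units have independent symmetric errors with \emph{different} laws and are assigned uniformly at random to $k$ ordered treatments. Theorem \ref{main} applies to all these dependent models, the risk in the last one being averaged over the assignment.
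\end{example}

\subsection{\textbf{Errors Without Symmetry}}

Here the loss is the SEL, and the $Z_j$ are i.i.d.\ with a law from the class $\mathcal P$ of all laws with mean zero and variance $\sigma^2\in(0,\infty)$. The first result measures exactly how much a component can lose.

\begin{theorem}\label{skew}
Let $m=\max\{i,k+1-i\}$. Then
\[
\sup_{\mathcal P}\ \sup_{\uth\in\Theta_0}\frac{R_i(\uth,\delta_i^*)}{R_i(\uth,X_i)}=\sum_{n=1}^m\frac1{n^2}.
\]
This number lies in $[5/4,\pi^2/6)$ for all $i$ and $k$.
\end{theorem}

\begin{proof}
By P4 and the ordering of $\uth$,
\begin{equation}\label{sandwich}
\min_{t\ge i}\bar Z_{i:t}\le\delta_i^*-\theta_i\le\max_{s\le i}\bar Z_{s:i}.
\end{equation}
The right side is the slope $\mu_1$ of the first face for $(Z_i,\dots,Z_1)$, and $(\mu_1)_+^2\le\sum_j(\mu_j)_+^2$. The left side is treated in the same way after a change of sign. Proposition \ref{faces} and the extension principle give
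\[
R_i(\uth,\delta_i^*)\le\sum_{n=1}^{i}\frac{E(\bar Z_n)_+^2}n+\sum_{n=1}^{k+1-i}\frac{E(-\bar Z_n)_+^2}n\le\sum_{n=1}^m\frac{E\bar Z_n^2}n=\sigma^2\sum_{n=1}^m\frac1{n^2}.
\]

For the lower bound we may assume $m=i$, by reflection. Let $Z_j=B_j-\varepsilon$, where the $B_j$ are i.i.d.\ Bernoulli$(\varepsilon)$. Let $\theta_j=0$ for $j\le i$ and $\theta_j=2$ for $j>i$. Then $\delta_i^*=\max_{s\le i}\bar B_{s:i}-\varepsilon$. This equals $-\varepsilon$ if $B_1,\dots,B_i$ all vanish, and $1/n-\varepsilon$ if only $B_{i+1-n}$ is non-zero among them. So the risk is $\varepsilon\sum_{n\le i}n^{-2}+O(\varepsilon^2)$, while $\sigma^2=\varepsilon(1-\varepsilon)$. Let $\varepsilon\to0$.
\end{proof}

For certain known skewed laws and $k=2$, Garg and Misra (2022) restore dominance by choosing a shift and a weight that depend on the law. The next theorem shows that some knowledge of the law is indispensable, whatever form the estimator takes.

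\begin{theorem}\label{nogo}
Let $i\in\{1,k\}$ and $\delta:\Re^k\to\Re$. Suppose that $R_i(\uth,\delta)\le R_i(\uth,X_i)$ for all $\uth\in\Theta_0$ and all finitely supported laws in $\mathcal P$. Then $\delta(\underline x)=x_i$ for every $\underline x\in\Re^k$.
\end{theorem}

\begin{proof}
By reflection, take $i=k$. Let $A_r$ be the set of points $\underline\eta+\underline v$, where $\underline\eta\in\Theta_0$, $\underline v\in[0,\infty)^k$, and at most $r$ of $v_1,\dots,v_{k-1}$ are non-zero. Then $A_{-1}=\emptyset$ and $A_{k-1}=\Re^k$. Let $r\ge0$ and assume that $\delta(\underline x)=x_k$ on $A_{r-1}$. Take $\underline x=\underline\eta+\underline v\in A_r\setminus A_{r-1}$. After absorbing $v_k$ into $\eta_k$, we have $v_k=0$, and $\underline v$ has exactly $r$ non-zero coordinates.

Choose a non-empty finite set $K\subset(0,\infty)$ containing these coordinates. Let $V_1,\dots,V_k$ be i.i.d., equal to $0$ with probability $1-\varepsilon$ and otherwise uniform on $K$. Put $\theta_j=\eta_j+EV_1$ and $Z_j=V_j-EV_1$, so that $\uX=\underline\eta+\underline V$. The hypothesis says that
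\[
\sum_{\underline u}P(\underline V=\underline u)\big\{(\delta(\underline\eta+\underline u)-\theta_k)^2-(\eta_k+u_k-\theta_k)^2\big\}\le0 .
\]
Terms in which fewer than $r$ of $u_1,\dots,u_{k-1}$ are non-zero vanish, by the induction hypothesis. Terms in which $\underline u$ has more than $r$ non-zero coordinates are $O(\varepsilon^{r+1})$. In each remaining term, $u_k=0$ and $\underline u$ has exactly $r$ non-zero coordinates. Dividing by $\varepsilon^r$ and letting $\varepsilon\to0$, we find that the sum of $(\delta(\underline\eta+\underline u)-\eta_k)^2$ over these $\underline u$ is at most zero. One of them is $\underline v$, so $\delta(\underline x)=\eta_k=x_k$.
\end{proof}

In particular, no estimator with values in $\Theta_0$ is as good as $\uX$ in every component for all laws in $\mathcal P$. By Theorem \ref{main}, isotonic regression has this property for all symmetric laws.

\subsection{\textbf{Exact Risk Comparisons When Other Assumptions Are Relaxed}}

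Let $P_\varepsilon$ be the law with mass $\varepsilon/2$ at each of $\pm1$ and mass $1-\varepsilon$ at $0$. The laws below are discrete only for convenience. Isotonic regression is $1$-Lipschitz in the maximum norm, so each strict inequality survives the addition of small independent normal errors.

\begin{example}[The loss]\label{exloss}
Let the $Z_j$ be i.i.d.\ $P_\varepsilon$ and let $\uth=\underline0$, so that $\delta_k^*=\max_s\bar Z_{s:k}$. Suppose that exactly one error is non-zero. A value $+1$ at position $k+1-n$ gives $\delta_k^*=1/n$. A value $-1$ gives $\delta_k^*=-1/k$ if it is at position $k$, and $\delta_k^*=0$ otherwise. Hence, for $p>0$,
\[
\lim_{\varepsilon\to0}\frac{E|\delta_k^*|^p}{E|X_k|^p}=\frac12\Big(\sum_{n=1}^kn^{-p}+k^{-p}\Big).
\]
For $p=1$ and $k=3$ the limit is $13/12$. Thus \eqref{icx} cannot be strengthened to the usual stochastic order, and the bivariate result for all even convex losses does not extend to three parameters. More generally, the limit exceeds $1$ for large $k$ whenever $p<p_0$, where $p_0=1.7286\ldots$ solves $\sum_{n\ge1}n^{-p_0}=2$. For $p=2$ the limit increases with $k$ from $k=3$ onwards and tends to $\pi^2/12$. So adding a population can increase the mean squared error.
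\end{example}

\begin{example}[The sample sizes]\label{exsize}
In Example \ref{balanced}, let the sample sizes be $n_1,\dots,n_k$, let $X_j$ be the sample means, and use isotonic regression with weights $n_j$. Suppose that $n_i>n_{i+1}$; the case $n_i>n_{i-1}$ follows by reflection. Let the $e_{jr}$ have law $P_\varepsilon$, let $\lambda_i=1/n_i$, and let all other gaps equal $3$. Then only $X_i$ and $X_{i+1}$ can be pooled.

If at most one $e_{jr}$ is non-zero, then $X_i>X_{i+1}$ occurs exactly when that error equals $-1$ and lies in sample $i+1$. In that event $X_i=\theta_i$, while the pooled value is strictly smaller. The mean squared error of the $i$th component therefore exceeds that of $X_i$ by $c\varepsilon+O(\varepsilon^2)$, with $c>0$.

Together with Theorem \ref{main}, this shows that \emph{weighted isotonic regression of sample means satisfies \eqref{question} under the SEL, for all symmetric error laws with finite variance, if and only if $n_1=\dots=n_k$.}
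\end{example}

\begin{example}[The type of symmetry]
For $k=2$ it is enough that $\uZ$ be exchangeable and have the same law as $-\uZ$ (Garg and Misra (2023)). For $k=3$ it is not. Let $\uth=\underline0$, and let $\uZ$ be uniform on the six points $\pm(5,5,8)$, $\pm(5,8,5)$, $\pm(8,5,5)$. The values of $\delta_3^*$ at these points are $8,-6,\frac{13}2,-5,6,-5$. Hence $E(\delta_3^*)^2=38+\frac1{24}$, whereas $EX_3^2=38$.
\end{example}

We leave two questions open. The first is whether \eqref{question} holds for the loss $|a-\theta_i|^p$ when $p_0\le p<2$. The second is whether, for unequal sample sizes, the $i$th component is always improved when $n_i\le\min\{n_{i-1},n_{i+1}\}$. Example \ref{exsize} shows that this condition is necessary.

\section{\textbf{Component-wise Risk of Isotonic Regression Estimators of $k$ Ordered Scale Parameters}}

In this section $X_j=\theta_jZ_j$, where $Z_j>0$ and $0<\theta_1\le\dots\le\theta_k$.

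\subsection{\textbf{Errors Symmetric on the Logarithmic Scale}}

Define $\tilde\delta_i(\uX)=\exp\{\delta_i^*(\log X_1,\dots,\log X_k)\}$. This estimator pools order violators by geometric means.

\begin{theorem}\label{logscale}
Suppose that $(\log Z_1,\dots,\log Z_k)$ is sign-exchangeable. Then, for every $i$ and all ordered $\uth$, the risk of $\tilde\delta_i$ is at most that of $X_i$ under each loss $\varphi(\log^2(a/\theta_i))$ with $\varphi\in\mathcal C$. This includes the loss $a/\theta_i+\theta_i/a-2$.
\end{theorem}

\begin{proof}
Apply Theorem \ref{main} to the logarithms. The last loss corresponds to $\varphi(u)=2\cosh\sqrt u-2=2\sum_{r\ge1}u^r/(2r)!$, which belongs to $\mathcal C$.
\end{proof}

\begin{example}
Theorem \ref{logscale} applies to i.i.d.\ log-logistic errors with median one. It also applies when the $Z_j$ are i.i.d.\ and each is the ratio of two i.i.d.\ positive variables. This is the case for ordered variance ratios estimated from independent samples of equal size from one continuous location-scale family, which need not be normal.
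\end{example}

\subsection{\textbf{General Errors Under the Scaled Squared Error Loss}}

Now let the $Z_j$ be i.i.d.\ and positive, with mean one and finite positive variance. Then $X_i$ is unbiased for $\theta_i$.

\begin{theorem}
The supremum of $E(\delta_i^*/\theta_i-1)^2\big/E(X_i/\theta_i-1)^2$ over all such laws and all ordered $\uth$ is $\sum_{n=1}^mn^{-2}$, where $m=\max\{i,k+1-i\}$.
\end{theorem}

\begin{proof}
Since the $Z_j$ are positive, P4 gives $\min_{t\ge i}\bar Z_{i:t}\le\delta_i^*/\theta_i\le\max_{s\le i}\bar Z_{s:i}$. Thus $\delta_i^*/\theta_i-1$ obeys the bounds in \eqref{sandwich} with the centred errors $Z_j-1$, and the upper bound follows as in Theorem \ref{skew}.

Let the $B_j$ be as in that proof. If $m=i$, take $Z_j=1+(B_j-\varepsilon)/2$, with $\theta_j=1$ for $j\le i$ and $\theta_j=3$ for $j>i$. Otherwise take $Z_j=1-(B_j-\varepsilon)/2$, with $\theta_j=1/3$ for $j<i$ and $\theta_j=1$ for $j\ge i$. In either case $2|\delta_i^*-1|$ has the law of $|\max_{n\le m}\bar B_n-\varepsilon|$, so the ratio tends to $\sum_{n\le m}n^{-2}$ as $\varepsilon\to0$.
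\end{proof}

\end{document}
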